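# A Short Analysis of Gradient Methods for Online DR-Submodular Maximization with Stochastic Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit online maximization of a monotone DR-submodular function under a stochastic linear budget. Nie, Aggarwal and Quinn gave a primal-dual method that uses one gradient sample per round and has, with high probability, $\mathcal O(\sqrt T)$ approximate regret and $\mathcal O(T^{3/4})$ constraint violation. We give a short, self-contained proof of their theorem, with the algorithm and its parameters unchanged. Both bounds follow from one deterministic inequality, obtained by expanding two squares and adding them. The same proof gives ratio $1/2$ under semi-bandit feedback and ratio $1-1/e$ under first-order full information.

## 1 Introduction

A learner with a long-term budget may overspend in some rounds if it saves in others. An advertiser who buys placements at random prices is a typical example. When rewards have diminishing returns, the natural model is *online DR-submodular maximization with long-term constraints*.

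Nie, Aggarwal and Quinn [8] treat this problem with Online Lagrangian Stochastic Gradient Ascent (OLSGA). Their analysis follows the saddle-point method of [5]. It proves primal and dual regret bounds for a regularized Lagrangian, combines them with weights that depend on the approximation ratio, and maximizes over a dual comparator to extract the violation. This is done once for each feedback model.

We show that the Lagrangian can be left out of the analysis. As long as the optimum $\mathbf x^*$ satisfies the estimated constraint, the constraint enters our estimates for both updates through one number: the estimated cost of the current action minus that of $\mathbf x^*$. This number appears with opposite signs in the two updates, and its first-order effects cancel.

**Our Contributions:**

1. We prove the semi-bandit theorem [8, Theorem 1] from a single inequality (Lemma 3) that holds for arbitrary bounded ascent directions. The objective, the approximation ratio and the size of the confidence margin do not appear in it.
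2. We obtain the full-information theorem [8, Theorem 2] by changing the ascent direction, with no second calculation.

**Regarding the probability statement:** The proof in [8] averages over the gradient noise in its equation (13) and continues without the expectation from (16) onward. Our central inequality is pathwise, so our bounds hold with probability $1-\varepsilon$ over all the randomness. Appendix C recovers the explicit regret constants of [8] for the noise-averaged regret, and shows that its explicit semi-bandit bound is false without averaging. The main proof does not use that appendix.

Table 1: Ingredients of the two analyses of OLSGA.

| Step | [8] | This paper |
|---|---|---|
| Quantity tracked | Ratio-weighted Lagrangian gap | Squared distance to $(\mathbf x^*,0)$ |
| Dual variable | Regret against every $\lambda\ge0$, then maximization over $\lambda$ | The update is summed |
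| Confidence margin $\gamma_t$ | Carried through the regret calculation | Removed before squaring |
| Range of $f$ | Used for the violation | Not used |
| Full information | Separate proof | Same proof |

## 2 Related Works

**Online DR-submodular Maximization with Long-Term Constraints** Frank-Wolfe methods for stochastic constraints were developed in [10, 11]. The empirical constraint with a confidence margin comes from Raut et al. [10]. The two inequalities in Lemma 1, and their proofs, are due to Hassani et al. [3] and Zhang et al. [16]. Pedramfar and Aggarwal [9] systematized the use of such inequalities to pass to linear rewards, and Sarkar et al. [12] applied that reduction to adversarial budgets. We know of no analysis of OLSGA other than [8].

**Online Convex Optimization with Long-Term Constraints** The damped dual update is due to Mahdavi et al. [5]. We borrow the quadratic potential, and the idea of reading the violation off the dual recursion, from the drift-plus-penalty method [7, 14]. Those works control the dual variable through Slater's condition, which is not assumed here. We use instead a trivial lower bound on the regret, as in [5] and in Sinha and Vaze [13].

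Recently, Yu et al. [15] and Aggarwal [1] obtained $\tilde{\mathcal O}(\sqrt T)$ violation without Slater's condition, for convex losses with stochastic or noisy constraints. These better rates are for different algorithms, built on exponential potentials and adaptive step sizes and regularizers. The analysis in [1] also raises the constraint value to a bounded surrogate, which is close to our step (5).

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $[T]=\{1,\dots,T\}$ and $[u]_+=\max\{u,0\}$. The symbols $\preceq$, $\vee$ and $\wedge$ denote coordinatewise order, maximum and minimum. The Euclidean projection $\Pi_{\mathcal K}$ onto a closed convex set $\mathcal K$ never increases the distance to a point of $\mathcal K$.

### 3.2 Concentration Inequalities

We use two textbook facts. Let $c>0$ and $\rho\in(0,1)$.

**Azuma–Hoeffding [2, 4, 6]** If $Z_1,\dots,Z_m\in[-c,c]$ are adapted to a filtration $(\mathcal F_i)$, then with probability at least $1-\rho$,
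$$\sum_{i=1}^m\big(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}]\big)\le c\sqrt{2m\log(1/\rho)}.$$

**McDiarmid [6]** Let $Z$ be a function of $m$ independent variables that changes by at most $2c$ when any one of them is changed. Then $Z-\mathbb EZ\le c\sqrt{2m\log(1/\rho)}$ with probability at least $1-\rho$.

### 3.3 DR-Submodular Functions

Let $\mathcal X\subset\mathbb R^n_+$ be a product of compact intervals. A differentiable $f:\mathcal X\to\mathbb R_+$ is *monotone* if $\mathbf x\preceq\mathbf y$ implies $f(\mathbf x)\le f(\mathbf y)$. It is *DR-submodular* if $\mathbf x\preceq\mathbf y$ implies $\nabla f(\mathbf x)\succeq\nabla f(\mathbf y)$.

**Lemma 1** ([3, 16])**.** *Let $f$ be monotone and DR-submodular, and let $\mathbf x,\mathbf y\in\mathcal X$. Then:*

*(i)* $f(\mathbf y)-2f(\mathbf x)\le\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle$.

*(ii) If $\mathbf 0\in\mathcal X$, then* $(1-1/e)f(\mathbf y)-f(\mathbf x)\le\int_0^1e^{z-1}\langle\nabla f(z\mathbf x),\mathbf y-\mathbf x\rangle\,dz$.

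A proof is included in Appendix A.

## 4 Problem Statement

In round $t\in[T]$ the learner plays $\mathbf x_t\in\mathcal K\subseteq\mathcal X$ and earns $f_t(\mathbf x_t)$, where the $f_t$ are i.i.d. with mean $f$. It then sees a cost vector $\mathbf p_t$ and a gradient sample $\tilde\nabla f_t$. Under semi-bandit feedback the sample is taken at $\mathbf x_t$. Under first-order full information it may be taken anywhere in $\mathcal X$, and $\mathbf 0\in\mathcal X$. Let $\mathcal F_t$ denote the history through round $t$.

The following assumptions are those of [8], except that its variance bound is omitted.

**Assumption 1.** $\mathcal K$ is compact and convex. Its diameter is $d$, and $r=\max_{\mathbf x\in\mathcal K}\|\mathbf x\|$.

**Assumption 2.** $f:\mathcal X\to\mathbb R_+$ is monotone, DR-submodular and $\beta_f$-Lipschitz.

**Assumption 3.** The $\mathbf p_t\in\mathbb R^n_+$ are i.i.d. with mean $\mathbf p$, and $\|\mathbf p_t\|\le\beta_p$.

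**Assumption 4.** Given $\mathcal F_{t-1}$ and the query point $\mathbf x$, the sample $\tilde\nabla f_t(\mathbf x)$ has mean $\nabla f(\mathbf x)$. For $\mathbf x\in\mathcal K$, we have $\|\tilde\nabla f_t(\mathbf x)\|\le G$ under semi-bandit feedback, and $(1-1/e)\|\tilde\nabla f_t(z\mathbf x)\|\le G_F$ for all $z\in[0,1]$ under full information.

The total budget is $bT$, where $\min_{\mathcal K}\langle\mathbf p,\cdot\rangle\le b<\max_{\mathcal K}\langle\mathbf p,\cdot\rangle$. Put $g(\mathbf x)=\langle\mathbf p,\mathbf x\rangle-b$, and let $\mathbf x^*$ maximize $f$ over $\{\mathbf x\in\mathcal K:g(\mathbf x)\le0\}$. Let $\beta=\max\{\beta_f,\beta_p\}$. Let $C$ be the maximum of $|\langle\mathbf p',\mathbf x\rangle-b|$ over $\mathbf x\in\mathcal K$ and $\mathbf p'$ in the support of the cost distribution.

**Definition 1.** The *$\alpha$-regret* and the *total constraint violation* are
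$$\bar R_T=\sum_{t=1}^T\big(\alpha f(\mathbf x^*)-f(\mathbf x_t)\big),\qquad C_T=\sum_{t=1}^Tg(\mathbf x_t).$$

The quantity $\bar R_T$ is denoted by $\mathbb E[R_T]$ in [8]. It is a random variable, because the actions are random.

## 5 The Primal-Dual Algorithm under Semi-bandit Feedback

Fix $\varepsilon\in(0,1)$. The algorithm works with the estimated constraint
$$\tilde g_t(\mathbf x)=\langle\hat{\mathbf p}_t,\mathbf x\rangle-b-\gamma_t,\qquad \hat{\mathbf p}_t=\frac1t\sum_{j=1}^t\mathbf p_j,\qquad \gamma_t=C\sqrt{\frac{2\log(2T/\varepsilon)}t}.$$
We write it with a direction $\mathbf v_t$ and a factor $\kappa\in\{1,2\}$, so that one description serves both feedback models.

---

**Algorithm 1** OLSGA [8]

---

1. Set $\eta=\dfrac d{U\sqrt T}$, $\delta=4\kappa\beta^2$ and $\theta=\delta\eta^2$. Start from any $\mathbf x_1\in\mathcal K$ and $\lambda_1=0$.
2. For $t\in[T]$, play $\mathbf x_t$, observe $\mathbf p_t$, form $\mathbf v_t$, and update
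$$\mathbf x_{t+1}=\Pi_{\mathcal K}\big(\mathbf x_t+\kappa\eta(\mathbf v_t-\lambda_t\hat{\mathbf p}_t)\big),\tag{1}$$
$$\lambda_{t+1}=\big[(1-\theta)\lambda_t+\eta\,\tilde g_t(\mathbf x_t)\big]_+.\tag{2}$$

---

Under semi-bandit feedback, take
$$\alpha=\tfrac12,\qquad\kappa=2,\qquad\mathbf v_t=\tfrac12\tilde\nabla f_t(\mathbf x_t),\qquad U=\max\{G,C\}.$$
This is exactly Algorithm 1 of [8], with its step size and its choice $\delta=8\beta^2$.

Let $Y_t=\langle\mathbf v_t,\mathbf x^*-\mathbf x_t\rangle$. Assumption 4 and Lemma 1(i) give
$$\|\mathbf v_t\|\le U/\kappa,\qquad\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge\alpha f(\mathbf x^*)-f(\mathbf x_t).\tag{3}$$
In particular, $|Y_t|\le dU$. From here on, the feedback model enters only through (3), $C\le U$ and $\kappa\in\{1,2\}$.

The next lemma collects three direct applications of Section 3.2. The details are in Appendix B.

**Lemma 2.** *Let $L=\log(4T/\varepsilon)$. With probability at least $1-\varepsilon$, the following hold together:*

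*(a)* $\tilde g_t(\mathbf x^*)\le0$ *for all* $t\in[T]$;

*(b)* $\|\hat{\mathbf p}_t-\mathbf p\|\le2\beta\sqrt{2L/t}$ *for all* $t\in[T]$;

*(c)* $\bar R_T\le\sum_{t=1}^TY_t+dU\sqrt{2T\log(4/\varepsilon)}$.

The rest of the argument is deterministic.

**Lemma 3.** *Let $T\ge16\kappa d^2\beta^2/U^2$. On every run that satisfies (a),*
$$2\eta\sum_{t=1}^TY_t+\Lambda\le11d^2,\qquad\text{where }\ \Lambda=\lambda_{T+1}^2+\theta\sum_{t=1}^T\lambda_t^2.\tag{4}$$

*Proof.* The condition on $T$ says that $\theta\le1/4$. By (a),
$$\tilde g_t(\mathbf x_t)\le\tilde g_t(\mathbf x_t)-\tilde g_t(\mathbf x^*)=\langle\hat{\mathbf p}_t,\mathbf x_t-\mathbf x^*\rangle=:s_t,\tag{5}$$
and $|s_t|\le2C\le2U$ by the definition of $C$. Since $[\cdot]_+$ is nondecreasing, (2) gives $0\le\lambda_{t+1}\le|\lambda_t+(\eta s_t-\theta\lambda_t)|$. Squaring this, and doing the same for (1) after dropping the projection, we get
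$$\lambda_{t+1}^2\le\lambda_t^2+2\eta\lambda_ts_t-2\theta\lambda_t^2+(\eta s_t-\theta\lambda_t)^2,$$
$$\tfrac1\kappa\|\mathbf x_{t+1}-\mathbf x^*\|^2\le\tfrac1\kappa\|\mathbf x_t-\mathbf x^*\|^2-2\eta\lambda_ts_t-2\eta Y_t+\kappa\eta^2\|\mathbf v_t-\lambda_t\hat{\mathbf p}_t\|^2.$$

Apply $\|\mathbf u-\mathbf w\|^2\le2\|\mathbf u\|^2+2\|\mathbf w\|^2$ to the last term of each line. The first is at most $2\eta^2s_t^2+\frac\theta2\lambda_t^2$, because $\theta\le\frac14$. The second is at most $2\eta^2U^2/\kappa+\frac\theta2\lambda_t^2$, because $\|\hat{\mathbf p}_t\|\le\beta$ and $\theta=4\kappa\beta^2\eta^2$.

Now add the two lines. The terms $\pm2\eta\lambda_ts_t$ cancel, so $\Phi_t=\frac1\kappa\|\mathbf x_t-\mathbf x^*\|^2+\lambda_t^2$ satisfies
$$\Phi_{t+1}-\Phi_t+2\eta Y_t+\theta\lambda_t^2\le2\eta^2\big(U^2/\kappa+s_t^2\big).\tag{6}$$
The right side is at most $10\eta^2U^2=10d^2/T$. Sum over $t$, and use $\Phi_1\le d^2$ and $\Phi_{T+1}\ge\lambda_{T+1}^2$. $\square$

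The first term of (4) controls the regret, and the second controls the violation.

**Theorem 1.** *Under Assumptions 1–4, run Algorithm 1 with semi-bandit feedback and $T\ge32d^2\beta^2/U^2$. With probability at least $1-\varepsilon$, the $\frac12$-regret and the constraint violation satisfy*
$$\bar R_T\le dU\sqrt T\Big(\tfrac{11}2+\sqrt{2\log(4/\varepsilon)}\Big)=\mathcal O(\sqrt T),\tag{7}$$
$$C_T\le\sqrt{13(U^2+\delta d^2)}\;T^{3/4}+(2C+4r\beta)\sqrt{2T\log(4T/\varepsilon)}=\mathcal O(T^{3/4}).\tag{8}$$

This contains [8, Theorem 1], which assumes $T\ge64d^2\beta^2/U^2$.

*Proof.* Work on the event of Lemma 2. Since $\Lambda\ge0$, (4) gives $\sum_tY_t\le11d^2/(2\eta)=\frac{11}2dU\sqrt T$. Together with (c), this proves (7).

Since $Y_t\ge-dU$, (4) also gives $\Lambda\le11d^2+2d^2\sqrt T\le13d^2\sqrt T$. By (2), $\eta\tilde g_t(\mathbf x_t)\le\lambda_{t+1}-\lambda_t+\theta\lambda_t$. Summing and applying Cauchy–Schwarz,
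$$\sum_{t=1}^T\tilde g_t(\mathbf x_t)\le\frac1\eta\Big(\lambda_{T+1}+\theta\sum_{t=1}^T\lambda_t\Big)\le\frac{\sqrt{(1+\theta T)\Lambda}}\eta.\tag{9}$$
As $\theta T=\delta d^2/U^2$, the right side is at most $\sqrt{13(U^2+\delta d^2)}\,T^{3/4}$. Finally, by (b),
$$g(\mathbf x_t)-\tilde g_t(\mathbf x_t)=\gamma_t+\langle\mathbf p-\hat{\mathbf p}_t,\mathbf x_t\rangle\le(C+2r\beta)\sqrt{2L/t}.$$
Summing with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ proves (8). $\square$

## 6 First Order Full-information Case

Following [16], draw $z_t\in[0,1]$ independently with density $e^{z-1}/(1-1/e)$, and take
$$\alpha=1-1/e,\qquad\kappa=1,\qquad\mathbf v_t=(1-1/e)\tilde\nabla f_t(z_t\mathbf x_t),\qquad U=\max\{G_F,C\}.$$
Algorithm 1 then becomes Algorithm 2 of [8], with its choice $\delta=4\beta^2$.

**Theorem 2.** *Under Assumptions 1–4, run Algorithm 1 with these choices and $T\ge16d^2\beta^2/U^2$. With probability at least $1-\varepsilon$, the $(1-1/e)$-regret satisfies (7) and the constraint violation satisfies (8).*

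*Proof.* We have $\|\mathbf v_t\|\le G_F\le U$ and $\mathbb E[\mathbf v_t\mid\mathcal F_{t-1}]=\int_0^1e^{z-1}\nabla f(z\mathbf x_t)\,dz$. Lemma 1(ii) therefore gives (3), and the proof of Theorem 1 applies unchanged. $\square$

## 7 Conclusions

The regret and violation bounds for OLSGA, in both feedback models, follow from the pathwise inequality (4). Submodularity is used only to check (3). The same bounds therefore hold for any objective that admits directions satisfying (3).

## References

[1] V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[3] H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. In *NeurIPS*, 2017.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

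[5] M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *Journal of Machine Learning Research*, 13:2503–2528, 2012.

[6] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[7] M. J. Neely and H. Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783, 2017.

[8] G. Nie, V. Aggarwal, and C. J. Quinn. Gradient methods for online DR-submodular maximization with stochastic long-term constraints. In *NeurIPS*, 2024.

[9] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In *NeurIPS*, 2024.

[10] P. S. Raut, O. Sadeghi, and M. Fazel. Online DR-submodular maximization: Minimizing regret and constraint violation. In *AAAI*, 2021.

[11] O. Sadeghi, P. Raut, and M. Fazel. A single recipe for online submodular maximization with adversarial or stochastic constraints. In *NeurIPS*, 2020.

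[12] D. Sarkar, S. Mukhopadhyay, and A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992, 2025.

[13] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In *NeurIPS*, 2024.

[14] H. Yu, M. J. Neely, and X. Wei. Online convex optimization with stochastic constraints. In *NeurIPS*, 2017.

[15] K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

[16] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

## A Proof of Lemma 1

For $\mathbf u\preceq\mathbf w$ in $\mathcal X$, the mean value theorem and DR-submodularity give
$$\langle\nabla f(\mathbf w),\mathbf w-\mathbf u\rangle\le f(\mathbf w)-f(\mathbf u)\le\langle\nabla f(\mathbf u),\mathbf w-\mathbf u\rangle.\tag{10}$$
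With monotonicity, this shows that for every $\mathbf u\in\mathcal X$,
$$f(\mathbf y)-f(\mathbf u)\le f(\mathbf u\vee\mathbf y)-f(\mathbf u)\le\langle\nabla f(\mathbf u),\mathbf u\vee\mathbf y-\mathbf u\rangle.\tag{11}$$

(i) By $f\ge0$ and (10),
$$-f(\mathbf x)\le f(\mathbf x\wedge\mathbf y)-f(\mathbf x)\le\langle\nabla f(\mathbf x),\mathbf x\wedge\mathbf y-\mathbf x\rangle.$$
Add (11) with $\mathbf u=\mathbf x$, and use $\mathbf x\vee\mathbf y+\mathbf x\wedge\mathbf y=\mathbf x+\mathbf y$.

(ii) Since $\nabla f\succeq\mathbf 0$ and $\mathbf u\vee\mathbf y-\mathbf u\preceq\mathbf y$, the right side of (11) is at most $\langle\nabla f(\mathbf u),\mathbf y\rangle$. Taking $\mathbf u=z\mathbf x$ and $\varphi(z)=f(z\mathbf x)$, we get
$$f(\mathbf y)-\varphi(z)-\varphi'(z)\le\langle\nabla f(z\mathbf x),\mathbf y-\mathbf x\rangle.$$
Multiply by $e^{z-1}$ and integrate over $[0,1]$. The left side becomes $(1-1/e)f(\mathbf y)-f(\mathbf x)+f(\mathbf 0)/e$, and $f(\mathbf 0)\ge0$. $\square$

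## B Proof of Lemma 2

(a) The variables $\langle\mathbf p_j,\mathbf x^*\rangle-b$ are independent, lie in $[-C,C]$, and have mean $g(\mathbf x^*)\le0$. By Azuma–Hoeffding, the average of the first $t$ exceeds $\gamma_t$ with probability at most $\varepsilon/(2T)$.

(b) Let $Z=\|\hat{\mathbf p}_t-\mathbf p\|$. Independence gives $(\mathbb EZ)^2\le\mathbb EZ^2=\mathbb E\|\mathbf p_1-\mathbf p\|^2/t\le\beta^2/t$. Changing one $\mathbf p_j$ changes $Z$ by at most $2\beta/t$. By McDiarmid's inequality,
$$Z\le\beta/\sqrt t+\beta\sqrt{2L/t}\le2\beta\sqrt{2L/t},$$
except with probability at most $\varepsilon/(4T)$.

(c) By (3), $\bar R_T\le\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]$. Apply Azuma–Hoeffding to $-Y_t\in[-dU,dU]$ with $\rho=\varepsilon/4$.

The total failure probability is at most $T\cdot\frac\varepsilon{2T}+T\cdot\frac\varepsilon{4T}+\frac\varepsilon4=\varepsilon$. $\square$

## C Comparison of Explicit Constants

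Let $\ell=\log(2T/\varepsilon)$. The appendix of [8] (Theorems 3 and 4) states the regret bound
$$B=\Big(1+\frac3{2\kappa}\Big)dU\sqrt T+8dU\ell,$$
whose leading coefficient is $7/4$ under semi-bandit feedback and $5/2$ under full information.

**The bound $B$ holds after averaging over the gradient noise.** Assume (a). In the proof of Lemma 3, square (2) first and apply (5) only to the cross term. This gives (6) with $\tilde g_t(\mathbf x_t)^2$ in place of $s_t^2$. Summing, with $\Phi_1\le d^2/\kappa$,
$$\sum_{t=1}^TY_t\le\frac3{2\kappa}dU\sqrt T+\eta\sum_{t=1}^T\tilde g_t(\mathbf x_t)^2.$$
If $T\ge4$, then $\ell\ge2$, so
$$\tilde g_t(\mathbf x_t)^2\le U^2\big(1+\sqrt{2\ell/t}\big)^2\le U^2\big(1+4\ell/\sqrt t\big),$$
and hence $\sum_tY_t\le B$. If $T\le3$, then $\sum_tY_t\le dUT\le B$ directly.

Suppose that the costs are independent of the other randomness. Then (3) remains valid conditionally on all the costs. Event (a) depends only on the costs, so $\mathbb E[\bar R_T\mid\mathbf p_1,\dots,\mathbf p_T]\le B$ with probability at least $1-\varepsilon/2$.

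**The bound $B$ can fail without averaging.** Consider semi-bandit feedback with $T\ge256$ and
$$\mathcal X=\mathcal K=[0,1],\qquad p_t\equiv1,\qquad b=\tfrac12,\qquad x_1=0,\qquad f(x)=16x/\sqrt T.$$
Let the gradient samples be i.i.d. signs $\xi_t\in\{-1,1\}$ with mean $16/\sqrt T$. Then $d=\beta=U=1$ and $x^*=1/2$.

Put $S_t=\xi_1+\dots+\xi_t$. By (1), $x_{t+1}\le[x_t+\eta\xi_t]_+$, so induction gives $x_{t+1}\le\eta(S_t-\min_{0\le j\le t}S_j)$. On the event $\max_{t\le T}\eta|S_t|<1/16$, every $x_t$ is therefore at most $1/8$, and $\bar R_T\ge2\sqrt T$.

By Donsker's theorem for triangular arrays, the process $(\eta S_{\lfloor\tau T\rfloor})_{\tau\in[0,1]}$ converges in law to Brownian motion with drift $16$. The limit stays in $(-1/16,1/16)$ with some probability $q>0$. Thus, for fixed $\varepsilon<q$ and large $T$, we have $\bar R_T\ge2\sqrt T>B$ with probability greater than $\varepsilon$.

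**The leading term of the violation.** The violation bounds in [8] are expressed through $F_1=\max_{\mathcal K}f$ and $F_2=\max_{\mathcal K}f-\min_{\mathcal K}f$. Under semi-bandit feedback, $-2\bar R_T\le(F_1+F_2)T$. On the event of Lemma 2, (4) and (c) then give
$$\Lambda/\eta\le(F_1+F_2)T+dU\sqrt T\Big(11+2\sqrt{2\log(4/\varepsilon)}\Big).$$
Using this in (9) bounds $C_T$ with leading term
$$\sqrt{(F_1+F_2)\Big(\frac Ud+\frac{8\beta^2d}U\Big)}\;T^{3/4},$$
which is the leading term in [8, Theorem 3]. Under full information, $-\bar R_T\le(F_1/e+F_2)T$, and the same substitution gives $\sqrt2$ times the leading term stated in [8, Theorem 4].
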